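# Broadcast Polling with Piggybacking Can Be Unstable Far below Its Saturation Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract**—Saturation throughput is the usual measure of the traffic that a contention-based access scheme can carry. We ask whether a WiMAX cell of identical stations, using broadcast polling with limited piggybacking, is stable at every load below this value. It need not be. We study the exact Markov chain of a cell with four stations, two up-link data slots, Poisson traffic and an initial contention window of two frames. For every piggyback limit $G\ge3$ and every $\varepsilon>0$, we find a number of transmission opportunities and a timeout, both large, for which the saturation throughput is within $\varepsilon$ of the full capacity and yet the chain is transient at a load below $\varepsilon$. With positive probability two queues grow linearly while the other two keep emptying. For $G\ge29$ the cell can be chosen to be stable at both a lower and a higher load, so its stable loads do not form an interval. The proofs use no decoupling assumption.

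**Index Terms**—piggyback, broadcast polling, IEEE 802.16, stability, saturation throughput

## I. Introduction

In an IEEE 802.16 (WiMAX) cell, a subscriber station (SS) with best-effort data must first send a bandwidth request (BR) to the base station (BS). Under *broadcast polling* BRs are sent in contention, and an SS that holds a grant may *piggyback* its next BR on its data. Iloridou, Papapetrou and Pavlidou [1] modeled the two mechanisms together, with queues at the SSs, limited up-link bandwidth, a request timeout and a limit $G$ on consecutive piggybacks. Like many analyses that follow Bianchi [2], theirs measures capacity by the throughput of a saturated cell.

We ask whether the loads below that throughput are safe. The setting is as favorable as it could be: the SSs are identical, they receive Poisson traffic at the same rate, and they all contend with one another. The answer is nevertheless negative.

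The reason is the interplay of piggybacking and limited bandwidth. Four backlogged SSs sharing two data slots can fall into a schedule in which their BRs never collide. Two backlogged SSs cannot keep such a schedule. So when two queues run empty, the other two SSs soon collide and sit out a timeout, while the empty ones, which send few BRs, continue to be served. The loss is not repaid, because the efficient schedule serves all four equally and breaks up when the short queues run out.

We prove the following for a cell with four SSs, two data slots and an initial window of two frames, when the contention period and the timeout are sufficiently large.

- The cell has a random fluid limit, from which drift estimates carry over to the exact chain (Section IV).
- For $G\ge3$, the saturation throughput approaches the full up-link capacity (Section V-A).
- For $G\ge3$, the cell can be transient at an arbitrarily small fraction of that throughput (Section V-B).
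- For $G\ge29$, raising the load can make it stable again (Section V-C).

Section II reviews the mechanism and earlier work, and Section III gives the model. Section VI discusses the results and their limits, and Section VII concludes. The lemmas are proved in the appendices.

## II. Related Work

### A. Overview of the Access Scheme

Each frame contains $N_s$ transmission opportunities (TOs) for BRs and $L$ data slots. Two BRs sent in the same TO collide. An SS learns of a failure only when a timeout of $M$ frames, the T16 period, expires without a grant. It then doubles its contention window and tries again. Piggybacked BRs cannot collide and have priority.

### B. Saturation and Stability in Random Access

The models of piggybacking in [1] and [3] assume a constant collision probability common to all SSs. They cannot describe a cell in which only some of the identical SSs are overloaded.

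Rigorous results support the use of saturation throughput in several settings. For symmetric slotted Aloha, every load below it is stable [4], [5]. Barletta and Borgonovo [6] report the same for Aloha with exponential back-off when the saturated chain is ergodic. Baccelli and Foss [7] prove a saturation rule for monotone separable networks. Shneer and Stolyar conjectured the rule for a slotted CSMA protocol on a circle [8] and obtained further positive results in [9].

The negative results known to us depend on topology or routing. Van de Ven et al. [10] show that loads below the saturation throughputs need not be stable for CSMA on an incomplete interference graph. Dumas [11] gives a multiclass network with a non-monotone stability region. Combes, Mathieu and Bonald [12] show that untruncated back-off can shut out some of a group of identical sources, but their sources are all saturated. We know of no earlier example of a single cell of identical stations that is unstable below saturation, or whose stable loads do not form an interval.

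We borrow three ideas. Saturating a subset of the queues is a standard device [5]. Random fluid limits appear in [13] and [14]. Self-organized collision-free schedules are known from protocols designed to produce them [15].

## III. System Model and Assumptions

We use the system of [1] without its assumption of a constant collision probability. Time is counted in frames, and Table I lists the parameters.

**Table I. Network parameters**

| Symbol | Meaning |
|---|---|
| $N$, $L$ | numbers of SSs and of data slots |
| $n=N_s$ | TOs per frame |
| $W_i=2^{\min\{i,m\}}W_0$ | window in contention round $i$ |
| $M$ | timeout |
| $D$ | maximum number of retransmissions |
| $K=G+1$ | maximum burst length |
| $\lambda$ | arrival rate per SS |

*(A1): The SSs have infinite queues $Q_i$, fed by independent Poisson processes of rate $\lambda$.* Arrivals join the queue at the end of their frame.

*(A2): An SS that starts round $i$ in frame $t$ draws $b$ uniformly from $\{0,\dots,W_i-1\}$ and sends its BR in TO $b\bmod n$ of frame $t+\lfloor b/n\rfloor$.* A BR that does not collide is *pending* during the next $M$ frames, until it is granted. If these frames pass without a grant, the SS starts round $i+1$. If round $D$ fails, one packet is dropped and the contention ends.

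*(A3): The BS serves piggybacked BRs first and gives the remaining slots to pending BRs chosen uniformly at random.* Each grant carries one packet.

*(A4): A granted SS sends a burst of one packet per frame, until its queue is empty at the end of a frame or it has sent $K$ packets.* An SS that has packets, and is continuing neither a burst nor a contention, starts round 0 in the next frame.

These rules define a countable Markov chain in which every state leads to the empty state. The cell is *stable* if the empty state is positive recurrent.

A *saturated* SS behaves as if it always had packets. Its $Q_i$ still counts arrivals minus departures and may become negative. The saturation throughput $Th_{\rm sat}$ is the largest long-run rate that every SS is almost surely guaranteed, from every initial state, when all SSs are saturated.

We fix any $G\ge3$ and any finite $m,D\ge0$, and take

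$$N=4,\qquad L=2,\qquad W_0=2n,\qquad M=an, \tag{1}$$

where $a$ is a positive integer. Thus $Th_{\rm sat}\le1/2$. A BR of round 0 is delayed by 0 or 1 frames with equal probability. The TO of every BR is uniform and independent of its frame.

## IV. Modeling the Activity of the SSs

An SS is *frozen* during the $M$ frames after its BR collides, and *active* otherwise. From now on $0<\lambda\le1/25$.

### A. Activity between Collisions

**Definition 1 (Free chain).** A *configuration* is a set of two or four active SSs, each of which is *heavy* (always has packets) or *light* (has its true queue). Its *free chain* follows (A1)–(A4), except that BRs never collide or time out.

The free chain does not depend on $n$. Two BRs sent in the same frame form a *coincidence*. Let $\kappa_{ij}\le1$ be the long-run rate of coincidences between SSs $i$ and $j$. The next lemma is proved in Appendix A.

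**Lemma 1.**

(a) Except for four heavy SSs, the free chain has a single closed class. It is positive recurrent, and any given state in it is reached in mean time $O(1+\text{light backlog})$. Light SSs are served at rate $\lambda$ and heavy SSs at a common rate $\sigma\ge1/5$. The $\kappa_{ij}$ are not all zero and are invariant under permutations of SSs of the same type. If $i$ is light, then $\kappa_{ij}\le\lambda$.

(b) With two active SSs, a heavy one sends BRs at rate $r=1/(K+3/2)$ and is served at rate $\mu=Kr$. A light one sends BRs at a rate $u\in[0.87\lambda,\lambda]$. The coincidence rate is the product of the two BR rates.

(c) With four heavy SSs there are finitely many closed classes, called *modes*, and each serves every SS at rate $\sigma=1/2$. In a *locked* mode there are no coincidences. In every other mode coincidences occur at a positive rate, and each SS takes part in half of them.

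(d) If 1, 2 are heavy and 3, 4 are light, then $\kappa_{12}$ is bounded away from zero as $\lambda\to0$.

(e) If $i,j,k,l$ are all active, $j$ is heavy and $i$ is light, then $\kappa_{jk}+\kappa_{jl}\le(\sigma/K)(1/2+3\lambda)$.

### B. The Fluid Model

Measure time and queues in units of $n$. The *fluid model* has levels $x_1,\dots,x_4$ and the following rules.

- The level of a frozen SS grows at rate $\lambda$.
- An active SS is heavy if it is saturated or its level is positive. Its level then changes at rate $\lambda-\sigma$. Otherwise it is light and stays at zero.
- An active pair $\{i,j\}$ collides at rate $\kappa_{ij}$ and is then frozen for time $a$.
- When the return of a pair makes all four SSs active, a new mode is drawn from a law $\nu$. The mode matters only while all four are heavy.

The law $\nu$, constructed in Appendix B, depends only on $G,m,D$. It gives the locked modes a total probability $p_0>0$.

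**Definition 2 (Episode).** An *episode* starts with all SSs active. If there is no collision within time $H$, it ends then. Otherwise it ends when all SSs are next active. A *block* consists of $J$ episodes.

We use this definition both in the fluid model and in the scaled cell. In the fluid model, the time that an episode spends outside locked modes has an exponential tail, uniformly in $H$ and the initial condition. Indeed, outside locked modes the first collision comes at a positive rate, and any later collision-free interval of length $a$ ends the episode.

**Lemma 2.** Fix $\lambda,a,J$, a finite $H$, and the set of saturated SSs.

(a) In the cell, the scaled duration and queue increments of a block have second moments bounded uniformly in $n\ge12$ and the initial state.

(b) Let $\Theta$ be the increment over a block of a Lipschitz function of the levels, or a linear function of the block's duration and amounts served. Suppose that $\mathrm E\Theta\le-1$ in the fluid model, for every initial mode and every $x$ in a set $\mathcal X$. Then, for all large $n$, $\mathrm E\Theta\le-1/2$ in the cell, from every all-active state with $Q/n\in\mathcal X$.

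The proof is in Appendix B.

### C. The Balance of an Episode

Consider the fluid model with $H=\infty$ and SSs 3, 4 unsaturated. Here $o(1)$ refers to $a\to\infty$ for fixed $\lambda$, uniformly in the initial condition.

An episode begins with a *joint phase*, which ends when a pair $\mathcal P$ collides. The other pair $\mathcal S$ then runs alone for a time $\delta$ until it too collides. We call a period in which one pair runs alone a *session*. The joint phase and the first session form the *opening*, which we define as if $a$ were infinite.

Let $\mathcal F$ be the history of the opening and $s_i$ the service that SS $i$ receives in it. Let $I_i$ be the integral of $\sigma-\lambda$ over the part of the opening in which $i$ is active and light. Here $\sigma=\mu$ in every session, and $\sigma=\lambda$ if four SSs are light. Let $\Delta_i$ be the change of $x_i$ over the whole episode.

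An episode is *regular* if its unsaturated levels start at $\lambda a/2$ or more and its mode is drawn from $\nu$. Appendix C proves that the rest of an episode is asymptotically fair.

**Lemma 3.** There is an event $\Lambda$ such that

$$\Delta_i-\Delta_j=I_i-I_j-\mu a\,1_\Lambda\,(1_{i\in\mathcal S}-1_{j\in\mathcal S})+e_{ij},\qquad \mathrm E|e_{ij}|=o(1), \tag{2}$$

$$\mathrm E\,\big|a\,\mathrm P(\Lambda\mid\mathcal F)-\delta\big|=o(1). \tag{3}$$

Consequently $\mathrm E|\Delta_i-\Delta_j|$ is bounded uniformly in large $a$ and the initial condition, and

$$\mathrm E(\Delta_i-\Delta_j)=\mathrm E(s_j-s_i)+o(1). \tag{4}$$

With probability $1-o(1)$ the next episode is regular.

Suppose a regular episode starts in an unlocked mode. Up to an exponentially small probability, no SS becomes light in its opening. Lemma 1(c) then gives

$$\mathrm EI_i=o(1),\qquad \mathrm E\delta=r^{-2}+o(1),\qquad \mathrm E(\Delta_i-\Delta_j)=o(1). \tag{5}$$

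In a locked mode all levels fall together until an unsaturated one reaches zero. It therefore remains to study episodes that start with a light SS.

## V. Stability Analysis of the Access Scheme

**Theorem 1.** Consider the cell (1), with $G\ge3$, $m$ and $D$ fixed.

(i) For every $a$ and every $\varepsilon>0$, we have $Th_{\rm sat}\ge1/2-\varepsilon$ for all large $n$.

(ii) There is $\lambda^*>0$, depending only on $G,m,D$, with the following property. If $0<\lambda<\lambda^*$, then for all large $a$ and, given $a$, all large $n$, the chain is transient. Moreover, starting from the empty cell, with positive probability
$$\liminf_{t\to\infty}Q_i(t)/t>0\quad(i=1,2),\qquad Q_3(t)=Q_4(t)=0\ \text{ infinitely often}.$$

(iii) If $G\ge29$ and $6/(5K)\le\lambda\le1/25$, then for all large $a$ and, given $a$, all large $n$, the cell is stable.

The next lemma, proved in Appendix D, reduces (ii) and (iii) to estimates for one regular episode.

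**Lemma 4.** Let SSs 3, 4 be unsaturated. Let $\Psi$ be a Lipschitz function of the differences $x_i-x_j$, and let $\varepsilon>0$, both independent of $a$. Suppose that one of the following holds for all large $a$, with $H=\infty$.

(α) Every regular episode has $\mathrm E\Delta\Psi\le-\varepsilon$.

(β) Every regular episode with $\Psi(x)\ge R(a)$ has $\mathrm E\Delta\Psi\le-\varepsilon$, and $\Psi$ is at least the largest difference between unsaturated levels.

Then for all large $a$ there are $J$, a finite $H$ and $\eta>0$ such that $V=\Psi+\eta(x_3+x_4)$ has mean increment at most $-1$ over a block of the fluid model. Under (α) this holds from every initial condition. Under (β) it holds whenever the unsaturated levels lie outside a bounded set.

### A. Saturation Throughput

Saturate all SSs and take $J=2$. Let $T$ be the duration of a block and $S_i$ the service of SS $i$ in it. For large $H$, the block contains a locked episode of length $H$ with probability at least $p_0/2$. Its mean unlocked time is at most a constant $C$ independent of $H$. Hence

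$$\mathrm E\big[(1/2-\varepsilon)T-S_i\big]\le C-\varepsilon p_0H/2\le-1$$

for large $H$. Lemma 2 and the strong law for martingale differences with bounded second moments give (i).

### B. Instability at Low Load

Saturate SSs 1 and 2. In this subsection $c,C>0$ denote constants depending only on $G,m,D$. We take $\lambda\le\min\{r,1/100\}$ and as small as needed. Put $\ell=1/(ru)$, so that $1/\lambda\le\ell\le1.15/(r\lambda)$. With the *gap* $g=|x_3-x_4|$, define

$$F(x)=2x_1-x_3-x_4-4g-B\ell\,\varphi(g),\qquad \varphi(g)=\min\{200g,1\},$$

where $B=10/\alpha_0$ and $\alpha_0=e^{-500/r}/3$. We show that an episode starting from $x_3=0$, $x_4=g$ satisfies

$$\mathrm E\Delta F\ge c/\lambda-C-o(1), \tag{6}$$

$$\mathrm E\Delta g\le-c/\lambda+C+o(1)\qquad\text{if }g\ge20\ell. \tag{7}$$

By (2), at a cost $o(1)$ we may take the final gap to be

$$g'=\big|\,g+I_4-I_3+\mu a1_\Lambda(1_{3\in\mathcal S}-1_{4\in\mathcal S})\big|.$$

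By (3), we may take the conditional mean of $a1_\Lambda$ to be $\delta$. We omit these $o(1)$ terms below. Symmetry gives $\mathrm Es_1=\mathrm Es_2$, so by (4)

$$\mathrm E\Delta F=\mathrm EU-B\ell\,\mathrm E[\varphi(g')-\varphi(g)],\qquad U=s_3+s_4-s_1-s_2-4(g'-g).$$

We add up the contributions to $U$ in time order, using three observations.

*(O1)* Let $h$ be the fall of the gap during the joint phase while SS 4 is heavy. This period contributes $3h$ to $U$. It lasts at most $7h$, since $\sigma-\lambda\ge4/25$.

*(O2)* After the first collision, the gap grows by at most $2\mathrm E\delta$ and $U$ loses at most $10\mathrm E\delta$, with all means conditional on the past. If $\mathcal S=\{3,4\}$, the gap does not grow and $U$ loses nothing. Otherwise $\mathcal S$ contains a saturated SS, so $\mathrm E\delta\le\ell$.

*(O3)* From a moment of the opening at which 3 and 4 are both active and light, the remaining contribution to $\mathrm E\Delta F$ is at least $1/\lambda-C$.

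To see (O3), note that a session of these two light SSs contributes $2\lambda/u^2\ge2/\lambda$ and leaves the gap at zero. If the joint phase is still running, Lemma 1(a),(d) shows that it ends in mean time at most $C$, and that $\mathcal P=\{1,2\}$ with probability at least $1-C\lambda\ge1/2$. The other outcomes cost at most $C\lambda(10+B)\ell$, which is bounded.

*Small and moderate gaps.* Let $\alpha$ be the probability that a moment as in (O3) occurs. Up to that moment $U$ does not decrease, and the gap falls to zero. If no such moment occurs, the first collision finds SS 4 heavy. Then $U$ can lose only if $\mathcal S\ne\{3,4\}$, an outcome that rules out any such moment. Therefore

$$\mathrm E\Delta F\ge\alpha\Big(\frac1\lambda-C\Big)+\ell\Big[B\alpha\varphi(g)-(1-\alpha)\big(10+B(1-\varphi(g))\big)\Big]. \tag{8}$$

If SS 4 stays active, it empties within time $7g$. The total collision rate is at most 6. So for $g\le1/200$ we have $1-\alpha\le42g\le\varphi(g)/4$, and the bracket in (8) is nonnegative because $B\ge5$.

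Now let $1/200\le g\le20\ell$. Collisions involving SS 3 have rate at most $3\lambda$. A first collision among the three heavy SSs is $\{1,2\}$ with probability $1/3$. Hence $\alpha\ge e^{-21\lambda g}/3\ge\alpha_0$, and the bracket is again nonnegative. This proves (6) for $g\le20\ell$.

*Large gaps.* Let $g\ge20\ell$. There are three cases, with probabilities $\pi_1,\pi_2,\pi_3$. In each we bound the mean changes after the period in (O1).

1. *$h\ge10\ell$.* The rest of the joint phase has mean length at most $C$. By (O2), the gap grows by at most $2\ell$ and $U$ loses at most $10\ell+C$.

2. *$h<10\ell$ and $3\in\mathcal P$.* Both SSs of $\mathcal S$ can stay heavy for time $10\ell$. Thus $\mathrm E\delta\le r^{-2}+\ell e^{-10r^2\ell}\le C$, and both changes are bounded by a constant.

3. *$h<10\ell$ and $\mathcal S=\{3,k\}$.* Here $k$ is uniform on $\{1,2,4\}$, and the gap still exceeds $10\ell$.

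   If $k\ne4$, then $\delta$ is exponential with mean $\ell$. The service terms of $U$ lose at most $\ell$, and the gap grows by at most
   $$\mathrm E\big[-(\mu-\lambda)\delta+\mu\delta+2(\delta-10\ell)^+\big]=(\lambda+2e^{-10})\ell.$$
   If $k=4$, the service terms lose nothing, and the gap falls by at least $(\mu-\lambda)(1-e^{-10})\ell$. Since $\mu\ge8/11$, averaging over $k$ shows that the gap falls by at least $0.23\ell$ and $U$ gains at least $\ell/4$.

Clearly $\mathrm Eh\ge10\ell\pi_1$. Also $\pi_2\le3\lambda\cdot7\,\mathrm Eh$ by (O1). Hence $\mathrm Eh\ge5\ell\pi_1+\pi_2/(42\lambda)$, and

$$\mathrm EU\ge5\ell\pi_1+\frac{\pi_2}{14\lambda}+\frac{\ell\pi_3}{4}-C,\qquad \mathrm E(g'-g)\le-3\ell\pi_1-\frac{\pi_2}{42\lambda}-0.23\,\ell\pi_3+C.$$

As $\varphi(g')\le\varphi(g)=1$, this completes the proof of (6) and (7).

*Proof of (ii).* A regular episode is locked with probability $p_0$. Then (6) and (7) apply once the lower of SSs 3 and 4 empties. Otherwise, by (2), (3) and (5), the mean loss of $F$ and the mean growth of $g$ are at most $C+o(1)$. So for $\lambda$ below some $\lambda^*$, the function $-F$ satisfies (α) and the function $g$ satisfies (β).

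Apply Lemmas 4 and 2 to $-F$. By the martingale strong law, $V$ decreases at least linearly in the number of blocks, and the elapsed time grows at most linearly. Since $2x_1\ge-V$ and the $k$-th block has length $o(k)$, we get $\liminf Q_1(t)/t>0$ almost surely. The same holds for $Q_2$.

Applied to $g$, the two lemmas show that $(Q_3,Q_4)$ returns to a bounded set infinitely often. It therefore visits $(0,0)$ infinitely often.

Finally, the increments of the saturated queues do not depend on their initial values. If $Q_1$ and $Q_2$ start high enough, then with positive probability neither reaches zero, and on that event the true cell follows the same path. One frame of arrivals can take the empty cell to such a state. So the empty state is transient, and hence so is every state. ∎

### C. Stability at Higher Load

Under the assumptions of (iii), $K\ge30$ and $u\ge0.87\lambda>r$. An SS now sends *more* BRs when its queue runs empty.

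Consider an opening that starts with a light SS, and suppose for now that SS $j$ is saturated. We claim that

$$\mathrm E(s_j-s_i)\ge0\ \text{ for all } i,\qquad \mathrm E(s_j-s_i)\ge1/600\ \text{ if }x_i=0. \tag{9}$$

The expectation is the mean integral, over the joint phase, of an *advantage rate*. This rate is the difference of the current service rates of $j$ and $i$, plus the sum over pairs $\mathcal P$ of $\kappa_{\mathcal P}$ times the mean service difference in the session that would follow. Let $k,l$ be the other two SSs. A session containing both or neither of $i,j$ contributes a nonnegative amount.

If $i$ is currently heavy, then $\kappa_{ik}=\kappa_{jk}$, so the sessions $\{j,l\}$ and $\{i,l\}$ start at equal rates. In the second, $i$ is served at rate at most $\mu$ and sends BRs at rate at least $r$. It therefore receives no more, in the mean, than $j$ does in the first. The same holds with $k$ and $l$ exchanged, so the advantage rate is nonnegative.

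If $i$ is light, a session gives it at most $\lambda/(ur)$ in the mean. By Lemma 1(e), the advantage rate is at least

$$\sigma-\lambda-\frac{\sigma}{K}\Big(\frac12+3\lambda\Big)\frac{\lambda}{ur}\ \ge\ \sigma\Big(0.8-\frac{1.05\cdot0.62}{0.87}\Big)\ \ge\ \frac1{100}.$$

The joint phase has mean length at least $1/6$, and (9) follows.

*Proof of (iii).* Now no SS is saturated. The length of an opening that starts with a light SS has a uniform exponential tail. So (9) holds up to an arbitrarily small error once $x_j$ is large. Combine this with (4) and (5). For every $\varepsilon'>0$ there is $R_1$ such that, for large $a$, a regular episode with $x_j-x_i\ge R_1$ satisfies

$$\mathrm E(\Delta_j-\Delta_i)\le\varepsilon'-\frac{p_0}{600}\,1\{x_i=\min_k x_k\}.$$

Let $\Psi(x)=\big(\sum_{i<j}(x_i-x_j)^2\big)^{1/2}$. Concavity of the square root gives

$$\Psi(x+\Delta)-\Psi(x)\le\frac{\sum_{i<j}(x_i-x_j)(\Delta_i-\Delta_j)+\Psi(\Delta)^2/2}{\Psi(x)}.$$

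The largest difference of levels is at least $\Psi(x)/\sqrt6$. Hence

$$\mathrm E\Delta\Psi\le-\frac{p_0}{600\sqrt6}+6\varepsilon'+\frac{C(\lambda,a,R_1)}{\Psi(x)},$$

and (β) holds when $\varepsilon'$ is small. By Lemmas 4 and 2, the nonnegative function $V$ has negative drift over blocks outside a finite set of states. Blocks have bounded mean duration, so Foster's criterion [16] gives stability. ∎

## VI. Results and Discussion

**Corollary 1.** Let $G\ge3$ and $\varepsilon>0$. There is a cell of the form (1) with $Th_{\rm sat}\ge1/2-\varepsilon$ that is transient at a load $\lambda_1<\varepsilon$. If $G\ge29$, the cell can be chosen to be stable at two further loads with $0<\lambda_0<\lambda_1<\lambda_2=1/25$.

*Proof.* Choose $\lambda_1<\min\{\lambda^*,\varepsilon,1/25\}$. Then choose $a$, and finally $n$, large enough for the relevant parts of Theorem 1. The packet at the head of a queue is sent or dropped within a bounded number of frames. So this fixed cell is stable at every sufficiently small load $\lambda_0$. ∎

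Thus no fixed fraction of the saturation throughput is a safe load for all parameter choices. Reducing the traffic of every SS by the same factor can also destabilize a stable cell. The instability occurs even though dropped packets count as departures.

The theorem is asymptotic. It needs $M\gg N_s\gg1$, and we have not estimated how large these parameters must be. They are far from the values $N_s=20$, $M=6$ simulated in [1], for which we claim no instability. We also do not determine the whole set of stable loads, or treat other values of $N$, $L$ and $W_0/N_s$.

## VII. Conclusion

Piggybacking and limited bandwidth can organize backlogged SSs into a collision-free schedule. The saturation throughput then measures a schedule that breaks up when some queues empty. For four identical SSs, with a large contention period and a long timeout, we proved that this can make the cell unstable far below saturation and, for $G\ge29$, stable again at a higher load. A general stability guarantee for the access scheme must therefore account for partly backlogged cells.

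## Appendix A: Rates of the Free Chain

We view the two data slots as two channels, each held by one SS for a whole burst.

*(a)* Among any $K$ consecutive frames there is one in which $f\ge1$ slots are not taken by piggybacking. At most $2+f$ BRs are then pending, so each is granted with probability at least $1/3$. Whatever the past, a contention thus lasts at most $3K+2$ frames in the mean. A backlogged SS therefore sends $K$ packets per cycle of mean length at most $4K+2\le5K$.

Since $\lambda<1/5$, every long light queue has negative drift over a fixed large number of frames. So does the Euclidean norm of the light queues, outside a finite set. By Foster's criterion, it remains to find a state that is reachable from all others and leads to a coincidence. Uniqueness of the stationary law then gives the symmetry. The bound $\kappa_{ij}\le\lambda$ holds because an SS sends at most one BR per packet.

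If arrivals stop, the light SSs can all become idle. With at most two heavy SSs, these then never wait for a slot. Their cycles last $K+1$ or $K+2$ frames as we choose, so any prescribed phases can be reached at any sufficiently late time. Two heavy SSs, a heavy and a light one, or two light ones can then be made to coincide.

With three heavy SSs, say 1, 2, 3, choose all delays to be zero. A released channel is taken at once by the waiting SS. The exception is a simultaneous release of both channels, after which one waits a frame. We thus reach a regime in which each channel is released every $K$ frames, at a nonzero offset from the other.

Giving a released channel to a single packet of the light SS delays that channel by one frame. Repeat this until it is released one frame before the other. The pair of SSs starting bursts in consecutive frames now runs through all three heavy pairs. When the turn of $\{1,2\}$ comes, one more light packet makes them start together, just as SS 3 sends its BR. This is a fixed state, and from it 1 and 2 can coincide.

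*(b)* Two SSs never compete for a slot, so they evolve independently. A heavy SS has mean cycle length $K+3/2$. A light SS spends on average $3/2$ frames per BR in contention. It has at most one idle period per BR, of mean $1/(1-e^{-\lambda})\le1+1/\lambda$. Hence $1\le\lambda+u(5/2+1/\lambda)$, which gives $u\ge0.87\lambda$.

*(c)* An SS that is neither continuing a burst nor pending must have finished a burst in the last two frames. There is at most one such SS per channel. So, after the initial frames, every released channel is taken at once. The offset $d\in\{0,\dots,\lfloor K/2\rfloor\}$ between the releases of the two channels is then constant. A release at the start of frame $t$ produces a BR in frame $t$ or $t+1$.

- If $d\ge2$, no BRs coincide and the mode is locked. Each channel passes to either of the two waiting SSs with equal probability, so all labelings of the SSs communicate.
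- If $d=1$, BRs can coincide. The successive holders $(i,j)$ can be followed by $(k,l)$, $(l,k)$, $(k,i)$ or $(l,i)$. Again all labelings communicate.
- If $d=0$, two fixed pairs alternate. Coincidences occur within the two pairs at equal rates.

In each case the stated rates follow by symmetry.

*(d)* In stationarity a light SS is non-idle with probability at most $(3K+3)\lambda$. So for small $\lambda$ both light SSs are idle with probability at least $1/2$. By the argument in (a), there is $t_0=t_0(K)$ such that, from any such state, SSs 1 and 2 coincide $t_0$ frames later with probability at least $e^{-2t_0}4^{-t_0}$.

*(e)* Bursts of $j$ occur at rate $\sigma/K$. Consider one that occupies frames $t-K,\dots,t-1$. A fair coin places the next BR of $j$ in frame $t$ or $t+1$. This coin cannot affect the BRs of other SSs in those two frames.

A BR of $k$ or $l$ in frame $t$ or $t+1$ is triggered in one of the frames $t-2,t-1,t$, either by an arrival or by the end of a full burst. The mean number of such arrivals is $6\lambda$. Every such burst includes frame $t-2$, in which $j$ holds a channel, so there is at most one. The BR of $j$ therefore has at most $(1+6\lambda)/2$ coincidences with $k$ and $l$ in the mean. ∎

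## Appendix B: Convergence to the Fluid Model

*Moments.* A frame contains a collision with conditional probability at most $6/n$. Any $M$ consecutive frames are therefore collision-free with conditional probability at least $e^{-12a}$, and after such a stretch all SSs are active. An episode thus lasts at most $Hn$ frames plus a geometric number of stretches. The same bound applies to the time needed to reach an all-active state. Wald's identities bound the arrivals, and Lemma 2(a) follows.

*Convergence.* Take all-active states with $n\to\infty$ and $Q/n\to x\in[0,\infty]^4$, treating saturated coordinates as infinite. We claim that, along a subsequence, the scaled duration, services and queue increments of a block converge in law to those of the fluid model, started from $x$ in a suitable random mode. We argue by induction over the changes of configuration, which are almost surely finite in number.

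Suppose that the scaled queues and remaining timeouts converge at one such change. Call an active SS heavy if its limiting level is positive, and light otherwise. Back-offs of higher rounds last a bounded number of frames. BRs already pending are resolved within a time that is tight in $n$. A new pending BR times out with probability at most $(2/3)^{\lfloor M/K\rfloor}$. Each SS drops at most one packet per $M$ frames.

With probability tending to one, the cell therefore follows the free chain after a negligible initial period. It does so until a collision occurs, a pair returns, or a heavy queue empties. By Lemma 1, the free chain reaches a fixed recurrent state in $o(n)$ frames. For four heavy SSs at time zero, we pass to a subsequence along which the law of the mode converges.

By the ergodic theorem, the packet and coincidence counts over $nt$ frames, divided by $n$, converge locally uniformly to $t$ times their stationary rates. Given the free chain, the TOs are independent and uniform. Each coincidence is thus a collision with probability $1/n$, and more than two SSs collide in a given frame with probability $O(n^{-2})$. So the first collision and its pair converge to those given by exponential clocks of rates $\kappa_{ij}$. These clocks almost surely do not ring at the instant of a return, an emptying or the cutoff $H$.

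It remains to identify the mode created when a pair returns to a session of two heavy SSs. The frame of the return is fixed in advance, and the free chain of the session is finite and aperiodic. The probability of a collision in any fixed number of frames before the return tends to zero. So the state of the session at the return is asymptotically stationary and independent of the scaled past.

Only a tight number of BRs of higher rounds are sent in a block, so with probability tending to one none of them collides. The returning SSs thus start round 1, or round 0 if $D=0$. The mode therefore has a limit law $\nu$ depending only on $G,m,D$. This completes the induction.

With positive probability, the SSs in session are in the first and third frames of their bursts at the return, and both returning SSs send BRs at once. The offset is then 2. Since $K\ge4$, this mode is locked, and $p_0>0$.

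*Transfer.* The same induction shows that the fluid increments depend continuously in law on $x\in[0,\infty]^4$. Suppose that Lemma 2(b) fails along states with scaled queues $x^{(n)}\in\mathcal X$, and pass to a subsequence with $x^{(n)}\to x$. The increments of the cell and those of the fluid model started at $x^{(n)}$, in the limiting random mode, have the same limit law. By the moment bounds, their Wasserstein distance tends to zero. Since $\Theta$ is Lipschitz in these increments, uniformly in $x^{(n)}$, the two values of $\mathrm E\Theta$ differ by a vanishing amount. This is a contradiction. ∎

## Appendix C: Derivation of the Episode Balance

Let $y$ be the active time of $\mathcal S$ minus that of $\mathcal P$ since the first collision. Until the episode ends, the two pairs hold sessions alternately. During the $k$-th session of $\mathcal P$, this pair has completed $k$ timeouts and $\mathcal S$ is in its $k$-th. So $y$ equals the remaining timeout of $\mathcal S$. Likewise, during a session of $\mathcal S$, the remaining timeout of $\mathcal P$ is $a-y$.

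The episode therefore ends exactly when $y$ returns to $0$ or reaches $a$. Let $\Lambda$ be the second event. An active SS is served at rate $\sigma$, less $\sigma-\lambda$ while it is light. This gives (2), with $e_{ij}=0$ unless $\delta\ge a$ or some SS is light in a later session. The first exception is negligible because $\delta$ has an exponential tail.

Each later session starts with its unsaturated levels at least $\lambda a$. Call it *long* if it lasts more than $\lambda a/2$. Until a long session occurs, the sessions are independent and exponential with rate $r^2$. On the clock of session time, $y$ then moves with a velocity $v=\pm1$ that flips at rate $r^2$.

From any starting point, this motion leaves $(0,a)$ within $a^2$ flips with probability bounded below, by the central limit theorem. It thus makes $O(a^2)$ flips in the mean. By Wald's identity, a long session occurs with probability at most $\beta=O(a^2e^{-r^2\lambda a/2})$.

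Restarting after each long session bounds their mean number by $\beta/(1-\beta)$. Each lasts at most $a$, so $\mathrm E|e_{ij}|=o(1)$. If $\delta<a$ and there is no long session, the next episode is regular.

For the flipping motion, $y+v/(2r^2)$ is a martingale. It starts from $(y,v)=(\delta,-1)$ and stops at $(0,-1)$ or $(a,1)$. Optional stopping gives, for $\delta<a$,

$$\mathrm P(\Lambda\mid\mathcal F)=\frac{\delta}{a+r^{-2}}+O(\beta),$$

which proves (3).

Finally, $s_i+I_i-\mu\delta1_{i\in\mathcal S}$ is the same for all $i$, and (4) follows. Each $I_i$ is at most $\delta$ plus the unlocked part of the joint phase. This gives the uniform bound on $\mathrm E|\Delta_i-\Delta_j|$. ∎

## Appendix D: Drift over a Block

First take $H=\infty$. By Lemma 3, any episode adds at most a constant $C_0$ to $\mathrm E\Psi$, independently of $a$. Each episode after the first is regular with probability $1-o(1)$. Choose $J\ge2$ with $C_0-(J-1)\varepsilon\le-4$.

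For large $a$, a block then has $\mathrm E\Delta\Psi\le-3$. Under (β) this holds for $\Psi(x)\ge R'$, where $R'$ is so large that all $J$ episodes start with $\Psi\ge R(a)$ with probability close to one.

Fix such an $a$ and let $H$ be finite. Below, $C$ is independent of $H$ and the initial condition. Let $p$ be the probability that the block spends time at least $H/2$ in locked modes. Outside this event, a cutoff requires unlocked time at least $H/2$. That has probability at most some $\gamma_H$ that tends to zero as $H\to\infty$. So the blocks with and without cutoff agree except with probability $p+\gamma_H$.

The function $\Psi$ is constant in locked modes, so its increments have bounded second moments in both models. In locked modes $x_3+x_4$ falls at rate $1-2\lambda\ge1/2$. The Cauchy–Schwarz inequality now gives

$$\mathrm E\Delta V\le-3+C\sqrt{p+\gamma_H}+\eta\,(C-pH/4).$$

Take $\eta=1/C$. Since $C\sqrt p-\eta pH/4\le C^2/(\eta H)$, the right side is at most $-1$ for large $H$.

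Under (β) it remains to treat $\Psi(x)<R'$. Outside a sufficiently large bounded set, all unsaturated levels then far exceed $H$. Either the first episode is locked, or the second is locked with probability close to $p_0$. Hence $p\ge p_0/2$, and $\mathrm E\Delta V\le C+1-\eta p_0H/8\le-1$ for large $H$. ∎
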